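# How Much Individual Fairness Do Larger Quotas Buy? Approximation Thresholds for Bipartite Matching with a Fixed Number of Overlapping Groups

Claude

*Autonomous unpublished manuscript*

Panda, Louis and Nimbhorkar study lotteries that assign items to platforms. Every outcome must respect upper quotas on overlapping groups, and every item must reach its top choices with prescribed probabilities. With $g$ groups per platform and quotas of at least $g$, they retain a $1/(2g)$ fraction of these probabilities and of the optimal expected size. They retain $1/g$ if quotas may be exceeded additively. We prove limits on what large quotas and additive violation can achieve.

Let $g$ be a sufficiently large constant, let all quotas be at least $\beta\ln g$, and allow each to be exceeded by $\lceil\gamma\ln g\rceil$. We give a variational formula $\Psi(\beta,\gamma)$ and show that retaining a $\Psi+\epsilon$ fraction is NP-hard. A randomized polynomial-time algorithm retains $\Psi-\epsilon$ on *diffuse* instances, whose constraints spread each item's probability over many platforms.

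On general instances, assuming $\mathsf{NP}\ne\mathsf{RP}$, the ratio $1-1/e$ can be improved by a constant if and only if $\Psi>1-1/e$. In particular, neither quotas of $\log_{4/3}g$ nor a violation of $\log_9 g$ permits such an improvement. For large $\beta$ alone or large $\gamma$ alone, the optimal loss on general instances is asymptotic to $\sqrt{2/\beta}$ and to $1/(2\gamma)$, respectively.

## 1 Introduction

A school or a committee may cap the number of members that it takes from each of several groups. Such caps promise nothing to any particular applicant. Panda, Louis and Nimbhorkar [PLN24] therefore ask for a lottery over assignments in which every outcome obeys the caps and every applicant has a guaranteed chance at its favourite platforms.

They solve this problem exactly for disjoint groups. For overlapping groups they give three approximation algorithms. The first loses a factor $O(\Delta\log n)$, where $n$ is the number of items and $\Delta$ bounds the number of groups containing an item. The other two depend on the number $g$ of groups seen by a platform, and they use two resources: *large quotas* and *additive violation*. If all quotas are at least $g$, the ratio is $1/(2g)$. If quotas may also be exceeded by $\Delta$, it is $1/g$.

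Standard tools already improve these two ratios. For constant $g$, rounding a configuration LP gives $1-1/e$ without using either resource. Scaled randomized rounding gives $1-o(1)$ once the quotas or the violation are much larger than $\log g$. This leaves the logarithmic scale, where the resources begin to matter.

*Our aim is to determine how much individual fairness an efficient algorithm can obtain from quotas and violations of order $\log g$.*

### 1.1 An overview of the results and techniques

Our main result is a hardness bound $\Psi(\beta,\gamma)$ for quotas of at least $\beta\ln g$ and violation $\lceil\gamma\ln g\rceil$, where $g$ is a large constant. The bound equals $1-1/e$ on a whole region of parameters. In that region both resources grow without bound with $g$, yet the limiting ratio does not move. For larger parameters, neither of the standard roundings is optimal.

The proof characterizes what one platform can do. Suppose that a platform takes a mixture of feasible sets, in which item $a$ has weight $z_a$, and admits items independently with probabilities
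$$\frac{e^{bz_a}-1}{e^s-1}.$$
For suitable $s$ and $b$, an exponential-moment bound shows that the relaxed quotas are rarely exceeded. We construct a system of fewer than $g$ groups for which a converse holds. Every set that obeys the relaxed quotas is dominated, in density and up to a small error, by such a rule or by a single feasible set.

This function of $z_a$ is convex, so a platform admits more items when it concentrates its mixture. Concentration also causes waste, because several platforms then offer the same item more than it can use. A reduction from Label Cover prevents the platforms from coordinating. The offers to an item then form a compound Poisson variable, and $\Psi$ is the value of the best compromise between the two effects.

The corresponding algorithm attains $\Psi$ on diffuse instances. On general instances with $\Psi>1-1/e$, we bound the optimal ratio from both sides but do not determine it exactly.

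## 2 Related Work

Sankar et al. [SLNN21] study matchings under overlapping upper quotas without individual fairness. Such a matching is a $b$-matching in a bipartite hypergraph with edges of size at most $\Delta+1$. The convex decompositions of Parekh and Pritchard [PP14] therefore replace the loss $O(\Delta\log n)$ by $\Delta$. A loss of $\Omega(\Delta)$ is necessary unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [LST24]. See [SP26a, SP26b] for recent work on the constant for set packing. In these hardness results, the number of groups at a platform grows with the input.

For constant $g$, maximizing size is a separable assignment problem. Fleischer, Goemans, Mirrokni and Sviridenko [FGMS11] obtain $1-1/e$ for such problems by sampling one configuration per platform, and prove matching hardness for the general class. Scaled randomized rounding followed by deletion goes back to [RT87, Sri01]; see also [BKNS12]. Our algorithm contains both methods as extreme cases.

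The outer layer of our reduction follows the partition systems of Feige [Fei98]. Poisson formulas for approximation thresholds, with a convex-order argument on the algorithmic side, are known for concave coverage problems [DMMS20, BFF21]. Those formulas have no counterpart of the optimization over offer sizes that appears here. Random consistency gadgets for set packing appear in [HSS06], and bounded-degree Label Cover is used for packing in constant dimension in [San21]. The use of colour symmetry to obtain satisfying labelings with known marginals comes from [FK98, FHKS02]. Our gadget also uses Cramér's change of measure.

To our knowledge, the converse for a single platform (Lemma 4.3), the threshold $\Psi$ and its plateau at $1-1/e$ are new.

## 3 Preliminaries

**The problem.** We use the model of [PLN24]. A bipartite graph $(A\cup P,E)$ joins $n$ items to a set of platforms, and $N(\cdot)$ denotes neighbourhoods. The groups $A_1,\dots,A_\chi\subseteq A$ may overlap. Platform $p$ has an integer quota $u_{p,h}$ for group $A_h$. Item $a$ ranks $N(a)$, and $R_{a,k}$ is the set of its first $k$ choices. A *matching* assigns each item to at most one neighbouring platform.

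**Definition 3.1 (Group fairness).** A matching is *$v$-fair* if it assigns at most $u_{p,h}+v$ items of $A_h$ to $p$, for all $p$ and $h$. It is *group-fair* if it is $0$-fair.

**Definition 3.2 (Individual fairness).** The input includes numbers $L_{a,k},U_{a,k}\in[0,1]$ for $1\le k\le|N(a)|$. A random matching is *individually fair* if
$$L_{a,k}\le\Pr[a\text{ is matched into }R_{a,k}]\le U_{a,k}\qquad\text{for all }a,k.$$
The instance is *feasible* if some distribution over group-fair matchings is individually fair. $\mathsf{OPT}$ is the largest expected size of such a distribution.

**Definition 3.3 (Diffuse instances).** An instance is *$\delta$-diffuse* if $U_{a,k}-L_{a,k-1}\le\delta$ for all $a,k$, where $L_{a,0}=0$. An individually fair lottery then uses every edge with probability at most $\delta$.

**Objective.** Throughout, $\beta,\gamma\ge0$ are constants with $\beta+\gamma>0$, and we write
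$$\ell=\ln g,\qquad v=\lceil\gamma\ell\rceil.$$
In a *$(g,\beta)$-instance*, at most $g$ groups meet each $N(p)$, and all quotas are at least $\beta\ell$. An algorithm has *ratio* $\rho$ if, on each feasible instance, it samples a $v$-fair matching $M$ with
$$\mathbb E|M|\ge\rho\,\mathsf{OPT},\qquad \rho L_{a,k}\le\Pr[a\text{ is matched into }R_{a,k}]\le U_{a,k}.$$

Let $\rho^*(\beta,\gamma)$ be the supremum of the ratios attainable in randomized polynomial time on $(g,\beta)$-instances for every sufficiently large fixed $g$. Define $\rho^*_{\rm dif}(\beta,\gamma)$ in the same way, except that each ratio need only be attained on $\delta$-diffuse instances, for some $\delta>0$ independent of $g$.

**Definition 3.4 (Offer curves).** A pair $(s,b)$ is *admissible* if
$$0\le b\le s\qquad\text{and}\qquad \beta(s-b)+\gamma s\ge1.$$
An *offer curve* is either a function
$$\psi_{s,b}(z)=\frac{e^{bz}-1}{e^s-1}\qquad(0\le z\le1)$$
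with $(s,b)$ admissible, or the function $\psi_\infty(z)=\mathbf 1[z=1]$. Every offer curve is convex and satisfies $0\le\psi(z)\le z$.

**Definition 3.5 (The threshold).** A *profile* $\omega=(\psi,z)$ consists of an offer curve and a finite probability vector $z$. A *strategy* $Q$ is a finitely supported distribution over profiles. It is *pure* if it is supported on one profile. For $t\ge0$, put
$$X_Q(t)=\sum_{\omega=(\psi,z)}\ \sum_j\psi(z_j)\,\Pi_{\omega,j},$$
where the $\Pi_{\omega,j}$ are independent Poisson variables with means $tQ(\omega)$. With $F(y)=\min(1,y)$, define
$$V(Q)=\mathbb E F(X_Q(1)),\qquad \Psi=\sup_QV(Q),\qquad\Psi_1=\sup_{Q\text{ pure}}V(Q).$$

We compare these quantities with
$$\Phi=\max_{(s,b)\text{ admissible}}\frac b{e^s-1},$$
the ratio that the Chernoff bound gives for scaled randomized rounding. The maximum exists and lies in $(0,1)$, because admissibility forces $s\ge1/(\beta+\gamma)$ and $s/(e^s-1)\to0$. Direct optimization gives
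$$\Phi(0,\gamma)=\frac{1/\gamma}{e^{1/\gamma}-1},\qquad \Phi(\beta,0)-1-\ln\Phi(\beta,0)=\frac1\beta. \tag{1}$$

### 3.1 Results

#### 3.1.1 Known hardness results

A single platform with constant $g$ can be handled exactly by dynamic programming. The set packing bounds of [HSS06, LST24] therefore do not apply to it. The $1-1/e$ hardness of [FGMS11] concerns general separable constraints that must be met exactly. We know of no earlier tight bound for constant $g$ with logarithmic quotas or violation.

#### 3.1.2 New results

**Theorem 3.6 (Informal version of Theorem 4.1).** *For all $\epsilon,\delta>0$ and every sufficiently large fixed $g$, ratio $\Psi+\epsilon$ is NP-hard on $\delta$-diffuse $(g,\beta)$-instances. This holds for the size guarantee alone and for the individual fairness guarantee alone.*

**Theorem 3.7 (Informal version of Theorem 5.1).** *For every sufficiently large fixed $g$, randomized polynomial time suffices for ratio $\Psi-\epsilon$ on sufficiently diffuse $(g,\beta)$-instances, and for ratio $\Psi_1-\epsilon$ on all $(g,\beta)$-instances. If $\Psi>1-1/e$, a constant ratio above $1-1/e$ is attainable on all $(g,\beta)$-instances.*

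**Theorem 3.8 (Value of the threshold).**

1. *If $\beta\ln\frac43+\gamma\ln9\le1$, then $\Psi_1=\Psi=1-1/e$.*
2. *For all parameters, $\Psi_1\ge1-1/e$ and $\Psi_1>\Phi$.*
3. *For all parameters, $1-\Psi\ge\dfrac{1-\Phi}{1+4(1-\Phi)}$.*

Combining these theorems with (1) gives the following.

**Corollary 3.9.** *Assume $\mathsf{NP}\neq\mathsf{RP}$.*

1. *$\rho^*_{\rm dif}=\Psi$, and $\Phi<\Psi_1\le\rho^*\le\Psi<1$.*
2. *$\rho^*=1-1/e$ if and only if $\Psi=1-1/e$. This holds when $\beta\ln\frac43+\gamma\ln9\le1$. It fails when $\beta\ge12$ or $\gamma\ge6/5$.*
3. *$1-\rho^*(\beta,0)\sim\sqrt{2/\beta}$ as $\beta\to\infty$, and $1-\rho^*(0,\gamma)\sim1/(2\gamma)$ as $\gamma\to\infty$.*

| | Quotas at least | Violation | Attainable ratio | Hard above |
|---|---|---|---|---|
| [PLN24] | $g$ | $0$ | $1/(2g)$ | – |
| [PLN24] | $g$ | $\Delta$ | $1/g$ | – |
| General instances | $\log_{4/3}g$ | $0$ | $1-1/e$ | $1-1/e$ |
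| General instances | $0$ | $\lceil\log_9g\rceil$ | $1-1/e$ | $1-1/e$ |
| General instances | $\beta\ln g$ | $\lceil\gamma\ln g\rceil$ | $\Psi_1$ | $\Psi$ |
| Diffuse instances | $\beta\ln g$ | $\lceil\gamma\ln g\rceil$ | $\Psi$ | $\Psi$ |

*Table 1. The last four rows hold up to an arbitrary $\epsilon>0$, for large fixed $g$. The algorithms of [PLN24] run in polynomial time even when $g$ is not fixed.*

### 3.2 Extension to maxmin individual fairness

Suppose that the goal is to maximize the smallest probability with which an item is matched. The hardness bound $\Psi+\epsilon$ still applies, since every item is matched in the Yes case of Theorem 4.1. Ratio $\Psi_1-\epsilon$ remains attainable. One only changes the objective of the LP in Section 5, because the rounding is analysed separately for each item.

## 4 Hardness of approximation beyond $\Psi$

**Theorem 4.1 (Formal version of Theorem 3.6).** *Let $\epsilon,\delta>0$, and let $g\ge g_0(\beta,\gamma,\epsilon,\delta)$ be fixed. Given a $\delta$-diffuse $(g,\beta)$-instance with at most $g$ groups in total and with $L_{a,|N(a)|}=1$ for all $a$, it is NP-hard to distinguish the following cases.*

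- **Yes:** *The instance is feasible, and so $\mathsf{OPT}=n$.*
- **No:** *Every $v$-fair matching has size at most $(\Psi+\epsilon)n$.*

Suppose that an algorithm has ratio $\Psi+2\epsilon$ for either size or individual fairness. In the Yes case, its expected size is at least $(\Psi+2\epsilon)n$. With probability at least $\epsilon$, it then outputs a $v$-fair matching of size greater than $(\Psi+\epsilon)n$. This implies $\mathsf{NP}=\mathsf{RP}$. A deterministic algorithm that lists such a distribution would imply $\mathsf P=\mathsf{NP}$.

### 4.1 The quota gadget

Let $T$ be a finite nonempty set, and let $\mathcal C$ be a family of subsets that covers $T$. Call $q\in[0,1]^T$ *tame* if there are an offer curve $\psi$ and a distribution $\mu$ on $\mathcal C$ such that
$$q_i\le\psi\big(\mu\{C:i\in C\}\big)\qquad\text{for all }i\in T.$$

We first show that every other vector is exposed by a linear inequality that is valid for $\mathcal C$. Write $y(C)=\sum_{i\in C}y_i$.

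**Lemma 4.2.** *Suppose that $q$ is not tame, and put $\lambda_i(s)=\ln(1+q_i(e^s-1))$. There are $y\in\mathbb R_{\ge0}^T$, $u\ge\beta$ and $s\ge0$ such that $y(C)\le u$ for all $C\in\mathcal C$, and such that $\Lambda=\sum_iy_i\lambda_i$ satisfies*
$$\Lambda'(s)>u+\gamma,\qquad s\Lambda'(s)-\Lambda(s)<1. \tag{2}$$

*Proof.* Let $\mathcal K$ be the convex set of pairs $(y,u)$ with $y\ge0$, $u\ge\beta$, and $y(C)\le u$ for all $C\in\mathcal C$. For each such pair, define
$$f_{y,u}(s)=s(u+\gamma)-\sum_iy_i\lambda_i(s)\qquad(s\ge0).$$
These functions are smooth and concave. The family $\mathcal F$ of all of them is closed under convex combinations.

*Step 1: for each $s\ge0$, some $f\in\mathcal F$ has $f(s)<1$.* This is clear for $s=0$. For $s>0$, let $y^*$ attain
$$b=\max\Big\{\sum_iy_i\lambda_i(s):\ y\ge0,\ y(C)\le1\text{ for all }C\in\mathcal C\Big\}.$$
The value $b$ is finite because $\mathcal C$ covers $T$, and it is positive because $q\ne0$. LP duality gives a distribution $\mu$ on $\mathcal C$ with $\lambda_i(s)\le b\,\mu\{C:i\in C\}$ for all $i$. Equivalently,
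$$q_i\le\frac{e^{b\,\mu\{C:\,i\in C\}}-1}{e^s-1}.$$
Since $q$ is not tame, $(s,b)$ is not admissible.

For every $u\ge\beta$, we have $(uy^*,u)\in\mathcal K$ and $f_{uy^*,u}(s)=u(s-b)+\gamma s$. If $b>s$, this is below $1$ for large $u$. Otherwise it is below $1$ for $u=\beta$.

*Step 2: some $f_0\in\mathcal F$ tends to $-\infty$.* Let $I$ be the support of $q$. No $C\in\mathcal C$ contains $I$, since otherwise $\psi_\infty$ and the point mass on $C$ would make $q$ tame. In particular, $|I|\ge2$.

Fix $c>\max(\beta,\gamma)$, and take $y=c\mathbf 1_I$ and $u=c(|I|-1)$. This pair lies in $\mathcal K$. Since $\lambda_i(s)\ge s+\ln q_i$ for $i\in I$, its function satisfies $f_0(s)\le(\gamma-c)s+O(1)$.

*Step 3: one function works for all $s$.* Choose $s_0$ such that $f_0<0$ on $[s_0,\infty)$. By Step 1 and compactness of $[0,s_0]$, there are $f_1,\dots,f_m\in\mathcal F$ with
$$c':=\sup_{s\ge0}\ \min_{0\le j\le m}f_j(s)<1.$$
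The set of vectors that lie coordinatewise below $(f_0(s),\dots,f_m(s))$ for some $s\ge0$ is convex. It is disjoint from $(c',\infty)^{m+1}$. A separating hyperplane has a nonnegative normal, so it yields a convex combination of the $f_j$ that is at most $c'$ everywhere.

The function $f_0$ is bounded above. Mixing in a small positive multiple of it gives $f=f_{y,u}\in\mathcal F$ with $\sup f<1$ and $f(s)\to-\infty$.

Let $s^*$ be the largest maximizer of $f$ on $[0,\infty)$. Then $s^*f'(s^*)=0$. For $s$ slightly greater than $s^*$, we therefore have $f'(s)<0$ and $f(s)-sf'(s)<1$. These are the two inequalities in (2). ∎

We now replace each $i\in T$ by $n_0$ copies. The *density vector* of $S\subseteq T\times[n_0]$ has entries $q_i(S)=|S\cap(\{i\}\times[n_0])|/n_0$.

**Lemma 4.3 (Quota gadget).** *Fix $T$, $\mathcal C$ and an integer $J\ge1$. There is $\eta>0$ such that the following holds for all sufficiently large $\ell$, with $n_0=J\lceil\ell^3\rceil$. There is a system of at most $e^{(1-\eta)\ell}$ groups on $T\times[n_0]$, with integer quotas of at least $\beta\ell$, such that:*

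1. *For every $C\in\mathcal C$, the set $C\times[n_0]$ obeys all quotas.*
2. *If $S$ exceeds no quota by more than $\lceil\gamma\ell\rceil$, then some tame vector $q$ satisfies $q_i(S)\le q_i+1/J$ for all $i$.*

*Proof.* Let $\mathcal B$ be the finite set of vectors in $\{0,1/J,\dots,1\}^T$ that are not tame. For each $q\in\mathcal B$, fix $(y,u,s)$ from Lemma 4.2. Choose $\eta\in(0,1/4]$ such that $s\Lambda'(s)-\Lambda(s)\le1-4\eta$ for all of these triples. Implicit constants below do not depend on $\ell$.

To form a *random $q$-group*, draw $\lfloor y_i\ell\rfloor$ independent uniform elements of $\{i\}\times[n_0]$ for each $i$. The group is the set of elements drawn, and its quota is $\lceil u\ell\rceil\ge\beta\ell$. Every such group satisfies part 1, because $y(C)\le u$.

Fix a set $S$ with density vector exactly $q$, and let $Y$ count the draws that land in $S$. Then $\ln\mathbb Ee^{sY}=\ell\Lambda(s)+O(1)$. Consider the tilted probability measure with density $e^{sY}/\mathbb Ee^{sY}$. Under it, the draws remain independent, and $Y$ has mean $\ell\Lambda'(s)+O(1)$ and variance $O(\ell)$. A draw equals any given element with tilted probability at most $e^s/n_0$. Hence the event
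$$\mathcal E=\big\{\text{all draws are distinct and }|Y-\ell\Lambda'(s)|\le\ell^{2/3}\big\}$$
has tilted probability $1-o(1)$. Under the original measure,
$$\Pr[\mathcal E]\ge(1-o(1))\exp\big(\ell\Lambda(s)-s\ell\Lambda'(s)-O(\ell^{2/3})\big)\ge e^{-(1-3\eta)\ell}.$$
On $\mathcal E$, the first inequality of (2) shows that $S$ contains more than $\lceil u\ell\rceil+\lceil\gamma\ell\rceil$ elements of the group.

Take $\lceil e^{(1-2\eta)\ell}\rceil$ independent random $q$-groups for each $q\in\mathcal B$. For large $\ell$, there are at most $e^{(1-\eta)\ell}$ groups in all. A fixed set with density vector in $\mathcal B$ obeys all the relaxed quotas with probability at most $\exp(-e^{\eta\ell})$. There are only $2^{O(\ell^3)}$ sets. So for some choice of the groups, no set with density vector in $\mathcal B$ obeys all the relaxed quotas.

Finally, let $S$ be as in part 2. Delete elements so as to round each density down to a multiple of $1/J$. The resulting set still obeys the relaxed quotas, so its density vector is tame. ∎

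### 4.2 Reduction

A Label Cover instance consists of a bipartite graph on $P\cup W$, label sets $\Sigma_P$ and $\Sigma_W$, and a map $\pi_{pw}:\Sigma_P\to\Sigma_W$ for each edge. A labeling $\sigma$ satisfies the edge $pw$ if $\pi_{pw}(\sigma(p))=\sigma(w)$. We write $\Gamma(\cdot)$ for neighbourhoods in this graph.

We use two published results.

- There is $c>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a $c$ fraction of the edges monochromatic [FHKS02].
- If a two-prover game has value at most $1-c$, its $r$-fold parallel repetition has value at most $(1-c')^r$. Here $c'>0$ depends only on $c$ and the sizes of the answer sets [Raz98].

**Lemma 4.4.** *For every $\xi\in(0,1)$, it is NP-hard to distinguish the following cases of Label Cover.*

- **Yes:** *There is a random labeling that always satisfies every edge, and in which each $\sigma(w)$ is uniform on $\Sigma_W$.*
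- **No:** *Every labeling satisfies at most a $\xi$ fraction of the edges.*

*The graph is biregular, all maps $\pi_{pw}$ are onto, and the degrees and label sets depend only on $\xi$. Moreover, $\kappa:=|\Sigma_W|\ge1/\xi$, and the vertices of $W$ have degree $D\ge\kappa^2/\xi$.*

*Proof.* Given a 5-regular graph, let $P$ consist of the $r$-tuples of edges and $W$ of the $r$-tuples of vertices. Join $p$ to $w$ if $w_j$ is an endpoint of $p_j$ for all $j$. A label of $p$ properly 3-colours each of its $r$ edges separately. A label of $w$ is an element of $[3]^r$, and $\pi_{pw}$ is restriction.

Given a proper colouring, permute the three colours uniformly and independently in each coordinate. This gives the Yes case. In the No case, the game with $r=1$ has value at most $1-c/2$. For large $r$, the value is therefore at most $\xi$, and $3^r\ge1/\xi$.

Finally, replace every vertex of $P$ by the same number of copies, enough to make $D\ge\kappa^2/\xi$. This preserves both cases. ∎

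From such an instance we build a matching instance, using $J=\lceil\kappa/\xi\rceil$ and $n_0=J\lceil\ell^3\rceil$.

**Items and platforms.** The platforms are the vertices of $P$. A *class* is a pair $(w,f)$, where $w\in W$ and $f:\Sigma_W\to\Gamma(w)$ is injective. Each class contains $n_0$ items. They are adjacent to the $\kappa$ platforms $f(c)$, ranked arbitrarily, and have $L_{a,k}=U_{a,k}=k/\kappa$. Thus the instance is $\xi$-diffuse.

**Local groups.** Let $T_p$ be the set of classes adjacent to $p$. For $\alpha\in\Sigma_P$, put
$$C_{p,\alpha}=\{(w,f)\in T_p:\ f(\pi_{pw}(\alpha))=p\}.$$
These sets cover $T_p$, since the maps $\pi_{pw}$ are onto. Apply Lemma 4.3 to this family to obtain local groups and quotas on $N(p)=T_p\times[n_0]$.

The size of $T_p$ depends only on $\xi$, so only finitely many families occur up to isomorphism. One $\eta>0$ and one lower bound on $\ell$ therefore serve all platforms. For fixed $g$, the gadgets have constant size and are built into the reduction.

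**Global groups.** Colour the platforms greedily so that platforms sharing an item get different colours. The number $c_0$ of colours depends only on $\xi$. For each colour and each index $h$, form the union of the $h$-th local groups of the platforms of that colour.

At a platform $p$ of that colour, the union meets $N(p)$ exactly in the $h$-th local group of $p$, and it receives that group's quota. Add one more group containing all items. Set every remaining quota to the vacuous value $n+\lceil\beta\ell\rceil$.

There are at most $c_0g^{1-\eta}+1\le g$ groups when $g$ is large. The reduction is deterministic and runs in polynomial time.

### 4.3 Proof of Theorem 4.1

We need a standard Poisson approximation estimate, which is used again in Section 5.

**Observation 4.5.** *Let $\Pi$ be a finite vector of independent Poisson variables with means $m_i$, and let $m=\sum_im_i\le\theta$. Suppose that a random vector $B$ satisfies $\Pr[B=0]\ge1-m$, and $\Pr[B=e_i]\ge m_i(1-\theta)$ for each unit vector $e_i$. Then $B$ and $\Pi$ have total variation distance at most $m\theta$.*

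*Proof.* The vector $\Pi$ satisfies the same inequalities, since $e^{-m}\ge1-m$. The two laws therefore share mass at least $1-m+m(1-\theta)=1-m\theta$. ∎

*Proof of Theorem 4.1.* Choose $\xi\in(0,1)$ with $\xi\le\delta$ and $5\xi^{1/5}\le\epsilon$, and apply the reduction.

*Completeness.* Sample the labeling $\sigma$ of Lemma 4.4, and assign all items of class $(w,f)$ to $f(\sigma(w))$. Platform $p$ receives exactly $C_{p,\sigma(p)}\times[n_0]$, so the matching is group-fair. Since $\sigma(w)$ is uniform, each item goes to each of its platforms with probability $1/\kappa$. The instance is therefore feasible.

*Soundness.* Let $M$ be a $v$-fair matching. Apply Lemma 4.3 to the set of items that $M$ assigns to each platform $p$. This gives an offer curve $\psi_p$ and a distribution $\mu_p$, which we regard as a distribution on $\Sigma_P$. Put
$$z_{pw}(c)=\mu_p(\pi_{pw}^{-1}(c)),\qquad\bar z_w(c)=\frac1D\sum_{p\in\Gamma(w)}z_{pw}(c).$$
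Label each $p$ according to $\mu_p$ and each $w$ according to $\bar z_w$, independently. In the No case, the expected fraction of satisfied edges is
$$\mathbb E_w\sum_c\bar z_w(c)^2\le\xi. \tag{3}$$

Fix $w$, and write $q_{pc}=\psi_p(z_{pw}(c))\le z_{pw}(c)$. If $f(c)=p$, then injectivity shows that $(w,f)\in C_{p,\alpha}$ exactly when $\pi_{pw}(\alpha)=c$. Hence $M$ assigns at most a $q_{pc}+1/J$ fraction of this class to $p$. The matched fraction of the class is at most
$$F\Big(\sum_cq_{f(c),c}\Big)+\xi.$$

A uniformly random function $f:\Sigma_W\to\Gamma(w)$ fails to be injective with probability at most $\kappa^2/D\le\xi$. The matched fraction of the items belonging to $w$ is thus at most $\mathbb EF(Y)+2\xi$, where
$$Y=\sum_{p,c}q_{pc}\,\mathbf 1[f(c)=p]$$
and the values $f(c)$ are now independent and uniform.

We compare $Y$ with $X=\sum_{p,c}q_{pc}\Pi_{pc}$, where the $\Pi_{pc}$ are independent Poisson variables of mean $1/D$. Let $Q_w$ be the strategy that picks the profile $(\psi_p,z_{pw})$ for a uniform $p\in\Gamma(w)$. Then $X$ has the law of $X_{Q_w}(1)$, so $\mathbb EF(X)\le\Psi$.

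Put $\tau=\xi^{2/5}$. Call the pair $(p,c)$ *large* if $q_{pc}>\tau$, and *small* otherwise.

In both $X$ and $Y$, the small pairs contribute a sum with mean $\sum_{\rm small}q_{pc}/D\le1$ and variance at most $\sum_{\rm small}q_{pc}^2/D\le\tau$. Since $F$ is 1-Lipschitz, replacing this sum by its mean changes each of $\mathbb EF(X)$ and $\mathbb EF(Y)$ by at most $\sqrt\tau$.

For a fixed $c$, let $m_c$ be the fraction of $p\in\Gamma(w)$ for which $(p,c)$ is large. Then $m_c\le\bar z_w(c)/\tau$. By Observation 4.5, the indicators of these large pairs can be coupled with their Poisson counterparts so that they disagree with probability at most $m_c^2$. We couple independently for different $c$. Since $F$ takes values in $[0,1]$ on nonnegative arguments,
$$\mathbb EF(Y)\le\Psi+2\sqrt\tau+\tau^{-2}\sum_c\bar z_w(c)^2.$$

Every $w$ has the same number of items. Averaging over $w$ and using (3) gives
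$$\frac{|M|}n\le\Psi+2\sqrt\tau+\frac{\xi}{\tau^2}+2\xi\le\Psi+5\xi^{1/5}\le\Psi+\epsilon.\qquad∎$$

## 5 Bicriteria approximation algorithm

**Theorem 5.1 (Formal version of Theorem 3.7).** *For every $\epsilon>0$ there are $\delta>0$ and $g_0$, depending only on $\beta,\gamma,\epsilon$, such that the following ratios are attainable in randomized polynomial time for each fixed $g\ge g_0$.*

1. *Ratio $\Psi-\epsilon$ on $\delta$-diffuse $(g,\beta)$-instances.*
2. *Ratio $\Psi_1-\epsilon$ on all $(g,\beta)$-instances.*
3. *If $\Psi>1-1/e$, ratio $1-1/e+c$ on all $(g,\beta)$-instances, for some $c=c(\beta,\gamma)>0$.*

### 5.1 Model formulation

A *configuration* of $p$ is a subset of $N(p)$ that obeys all quotas of $p$. The following LP chooses a probability distribution $y_p$ on the configurations of each platform.

**LP 5.2.**
$$\begin{aligned}
\max\quad&\sum_{(a,p)\in E}x_{ap}\\
\text{subject to}\quad&x_{ap}=\sum_{C\ni a}y_{p,C}&&\text{for all }(a,p)\in E,\\
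&\sum_Cy_{p,C}=1,\quad y_p\ge0&&\text{for all }p,\\
&L_{a,k}\le\sum_{p\in R_{a,k}}x_{ap}\le U_{a,k}&&\text{for all }a,k.
\end{aligned}$$

Every individually fair distribution over group-fair matchings gives a feasible solution. The LP value is therefore at least $\mathsf{OPT}$.

For fixed $g$, the LP has a formulation of polynomial size. Order $N(p)$, and form a layered graph whose nodes record the number of items considered and the current load of each group. An arc either skips the next item or takes it, if the quotas permit. The graph has at most $(n+1)^{g+1}$ nodes, and its paths from the initial node to the last layer are the configurations. We represent $y_p$ by a unit flow, and we sample a configuration by following the flow at random.

### 5.2 Algorithm

The algorithm is specified by a strategy $Q$ and a constant $\epsilon'\in(0,1)$, both independent of $g$.

**Algorithm 1: Round-with-Offers$(Q,\epsilon')$**

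1. Solve LP 5.2. If it is infeasible, report that the instance is infeasible.
2. Independently for each platform $p$, draw a profile $(\psi,z)$ from $Q$. For each entry $z_j$, draw an independent configuration $C_{p,j}$ from $y_p$.
3. Platform $p$ offers item $a$ the amount $o_{ap}=\sum_{j:\,a\in C_{p,j}}\psi(z_j)$.
4. Each item accepts offers in order of preference, up to a total of $1$. That is, it computes $r_{ap}\in[0,o_{ap}]$ such that $\sum_{p\in R_{a,k}}r_{ap}=F\big(\sum_{p\in R_{a,k}}o_{ap}\big)$ for every $k$.
5. Independently, each item applies to at most one platform, choosing $p$ with probability $(1-\epsilon')r_{ap}$.
6. If $p$ has more than $u_{p,h}+v$ applicants from $A_h$, it rejects all of them. Every applicant that is not rejected is matched.

The output is always $v$-fair. To implement the algorithm, we perturb the probabilities of $Q$ to rationals and round the finitely many values $\psi(z_j)$ down to rationals. This changes $V(Q)$ arbitrarily little and preserves every upper bound on offers used below, so we ignore it.

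### 5.3 Proof of Theorem 5.1

**Lemma 5.3.** *For all sufficiently large $g$, conditioned on all offers and on the event that $a$ applies to $p$, item $a$ is rejected with probability at most $\epsilon'$.*

*Proof.* Condition on all the draws of step 2. If $p$ drew the curve $\psi_\infty$, all its applicants lie in one configuration, and none is rejected.

Otherwise, let its curve be $\psi_{s,b}$, and define $s'>s$ by $(1-\epsilon')(e^{s'}-1)=e^s-1$. Let $I_{a'}$ indicate that $a'$ applies to $p$. Then
$$\mathbb Ee^{s'I_{a'}}\le1+o_{a'p}(e^s-1)=1+\sum_{j:\,a'\in C_{p,j}}(e^{bz_j}-1)\le\exp\Big(b\sum_{j:\,a'\in C_{p,j}}z_j\Big).$$

Fix a group $A_h$ containing $a$, write $u=u_{p,h}$, and let $Y$ count its applicants to $p$ other than $a$. Each configuration contains at most $u$ items of $A_h$, and $\sum_jz_j=1$. Hence $\mathbb Ee^{s'Y}\le e^{bu}$. Using $u\ge\beta\ell$, $v\ge\gamma\ell$ and admissibility, we obtain
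$$\Pr[Y\ge u+v]\le e^{-(s'-b)u-s'v}\le g^{-1-(\beta+\gamma)(s'-s)}.$$

The variable $Y$ is independent of the choice made by $a$. A union bound over at most $g$ groups gives a rejection probability of at most $g^{-(\beta+\gamma)(s'-s)}$. Since $Q$ has finite support, this is at most $\epsilon'$ for large $g$. ∎

For a fixed item $a$ and a fixed $k$, write
$$O=\sum_{p\in R_{a,k}}o_{ap},\qquad t=\sum_{p\in R_{a,k}}x_{ap}\le1,\qquad t_2=\sum_{p\in R_{a,k}}x_{ap}^2.$$

**Lemma 5.4.** *If every profile of $Q$ has at most $K$ entries, then $\mathbb EF(O)\ge V(Q)\,t-K^2t_2$. If $Q$ is pure, then $\mathbb EF(O)\ge V(Q)\,t$.*

*Proof.* The derivative of $t\mapsto\mathbb EF(X_Q(t))$ is
$$\sum_{\omega=(\psi,z)}Q(\omega)\sum_j\mathbb E\big[F(X_Q(t)+\psi(z_j))-F(X_Q(t))\big].$$
It is nonincreasing, because $F$ is concave and $X_Q(t)$ increases stochastically with $t$. Thus $\mathbb EF(X_Q(t))\ge V(Q)\,t$ for $t\le1$. It remains to compare $O$ with $X_Q(t)$.

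For a platform $p$, let $B_{\omega,j}$ indicate that $p$ drew $\omega$ and that $a\in C_{p,j}$. Observation 4.5 applies to this vector with $m_{\omega,j}=x_{ap}Q(\omega)$ and $\theta=Kx_{ap}$. It gives a distance of at most $K^2x_{ap}^2$. Platforms are independent, so $O$ is within total variation distance $K^2t_2$ of $X_Q(t)$. This proves the first claim.

If $Q$ is pure, then $O=\sum_{p,j}\psi(z_j)B_{pj}$, where the $B_{pj}$ are independent Bernoulli variables with means $x_{ap}$. A concave function $\varphi$ satisfies $\varphi(i)\le\varphi(0)+i(\varphi(1)-\varphi(0))$ for all integers $i\ge0$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot increase $\mathbb EF(O)$. After all replacements, the sum has the law of $X_Q(t)$. ∎

*Proof of Theorem 5.1.* Let $P_{a,k}$ be the probability that Algorithm 1 matches $a$ into $R_{a,k}$. Since $\sum_j\psi(z_j)\le1$, we have $P_{a,k}\le\mathbb EO\le t\le U_{a,k}$. Lemmas 5.3 and 5.4 give
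$$P_{a,k}\ge(1-\epsilon')^2\,\mathbb EF(O)\ge(V(Q)-2\epsilon')\,t-K^2t_2, \tag{4}$$
and the last term is absent when $Q$ is pure.

A bound $P_{a,k}\ge\rho t$ for all $a,k$ implies ratio $\rho$. Indeed, $t\ge L_{a,k}$, and summing over $a$ with $k=|N(a)|$ gives the size guarantee.

For part 1, choose $Q$ with $V(Q)\ge\Psi-\epsilon/4$, and put $\epsilon'=\epsilon/4$ and $\delta=\epsilon/(4K^2)$. On a $\delta$-diffuse instance, every $x_{ap}$ is at most $\delta$. Hence $t_2\le\delta t$, and (4) gives the claim. Part 2 follows in the same way from a pure strategy with $V(Q)\ge\Psi_1-\epsilon/4$.

For part 3, fix $Q$ and $\epsilon'$ with $V':=V(Q)-2\epsilon'>1-1/e$. Consider also the rule of [FGMS11]: each platform draws one configuration, and each item takes its favourite platform among those that drew it. The resulting matching is group-fair. It matches $a$ into $R_{a,k}$ with probability
$$1-\prod_{p\in R_{a,k}}(1-x_{ap})\ge1-e^{-t-t_2/2}\ge(1-1/e)\,t+t_2/8.$$
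The last step uses $t_2\le t\le1$ and $e^{-1}(1-e^{-1/2})>1/8$. This probability is also at most $t$.

Run Algorithm 1 with probability $\lambda=1/(1+8K^2)$, and run this rule otherwise. The terms in $t_2$ cancel, leaving the ratio $\lambda V'+(1-\lambda)(1-1/e)>1-1/e$. ∎

## 6 The value of the threshold

We now prove Theorem 3.8. For a strategy $Q$, write $X=X_Q(1)$, so that $1-V(Q)=\mathbb E(1-X)_+$. The pure strategy $(\psi_\infty,(1))$ has value $1-1/e$. Hence $\Psi\ge\Psi_1\ge1-1/e$ for all parameters.

### 6.1 The plateau

**Claim 6.1.** *If $\beta\ln\frac43+\gamma\ln9\le1$, then every offer curve satisfies $\psi(1/2)\le1/4$.*

*Proof.* This is clear for $\psi_\infty$. Suppose that $\psi_{s,b}(1/2)>1/4$, and put $y=e^{b/2}$ and $c=e^{s-b}\ge1$. The supposition reads $cy^2-4y+3<0$.

The discriminant must be positive, so $c<4/3$. Also $y^2-4y+3<0$, so $y<3$ and $e^s=cy^2<4y-3<9$. Therefore
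$$\beta(s-b)+\gamma s<\beta\ln\tfrac43+\gamma\ln9\le1,$$
contradicting admissibility. ∎

*Proof of Theorem 3.8(1).* By Claim 6.1 and convexity, every offer curve satisfies
$$\psi(z)\le z/2\quad(z\le1/2),\qquad 1-\psi(z)\ge\tfrac32(1-z)\quad(z>1/2).$$
Fix a strategy $Q$, and call an entry $z_j$ *heavy* if $z_j>1/2$. Put
$$\alpha=\mathbb E_Q\big[\text{number of heavy entries}\big]\le1,\qquad d=\mathbb E_Q\sum_{j\text{ heavy}}(1-z_j).$$
The other entries have expected total $1-\alpha+d$. Their contribution to $X$ therefore has mean $m\le(1-\alpha+d)/2$.

The Poisson counts of the heavy entries are independent of this contribution, and their sum is Poisson with mean $\alpha$. Keeping only the events on which that sum is $0$ or $1$ gives
$$\begin{aligned}
\mathbb E(1-X)_+&\ge e^{-\alpha}(1-m)+e^{-\alpha}\,\mathbb E_Q\sum_{j\text{ heavy}}\big(1-\psi(z_j)-m\big)\\
&\ge e^{-\alpha}\big(1-(1+\alpha)m+\tfrac32d\big)\\
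&\ge e^{-\alpha}\,\frac{1+\alpha^2+(2-\alpha)d}2\\
&\ge e^{-\alpha}\,\frac{1+\alpha^2}2.
\end{aligned}$$
The last expression has derivative $-e^{-\alpha}(1-\alpha)^2/2\le0$, and it equals $1/e$ at $\alpha=1$. Thus $V(Q)\le1-1/e$. ∎

### 6.2 Comparison with scaled randomized rounding

*Proof of Theorem 3.8(2).* It remains to show that $\Psi_1>\Phi$. Let $(s,b)$ attain $\Phi$, so that $b>0$. Use the curve $\psi_{s,b}$ with the uniform vector of length $k$. Then $X$ is $m_k/k$ times a Poisson variable of mean $k$, where
$$m_k=k\,\psi_{s,b}(1/k)\ge\Phi\Big(1+\frac b{2k}\Big).$$
Since $m_k\to\Phi<1$, the Poisson tail bound gives $\mathbb E(X-1)_+=e^{-\Omega(k)}$. The value of this strategy is $m_k-\mathbb E(X-1)_+$, which exceeds $\Phi$ for large $k$. ∎

For example, take $\beta=0$ and $\gamma=6/5$. The two standard roundings give $1-1/e\approx0.632$ and $\Phi\approx0.641$. With $s=b=5/6$ and $k=5$, the strategy above has value greater than $0.664$.

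*Proof of Theorem 3.8(3).* The curve $\psi_{s,b}$ is a power series with no constant term and with nonnegative coefficients of total at most $1$. Its linear coefficient is at most $\Phi$. Hence
$$\psi(z)\le\Phi z+(1-\Phi)z^2\qquad(0\le z\le1).$$
This inequality also holds for $\psi_\infty$.

Fix $Q$, and put $\zeta=\mathbb E_Q\sum_jz_j^2\in(0,1]$ and $\lambda=1-V(Q)$. Then
$$\lambda\ge1-\mathbb EX\ge(1-\Phi)(1-\zeta). \tag{5}$$

Let $Z=\sum_{\omega,j}z_j\Pi_{\omega,j}$, formed with the same Poisson variables as $X$. Then $Z\ge X$, and $Z$ has mean $1$ and variance $\zeta$. Its fourth central moment is $\mathbb E_Q\sum_jz_j^4+3\zeta^2\le4\zeta$. Hölder's inequality gives
$$\mathbb E|Z-1|\ge\frac{\zeta^{3/2}}{(4\zeta)^{1/2}}=\frac\zeta2.$$
Therefore $\lambda\ge\mathbb E(1-Z)_+=\frac12\mathbb E|Z-1|\ge\zeta/4$. Substituting $\zeta\le4\lambda$ into (5) gives $\lambda\ge(1-\Phi)/(1+4(1-\Phi))$. ∎

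## 7 Conclusion

With a large fixed number $g$ of groups, and assuming $\mathsf{NP}\ne\mathsf{RP}$, quotas and violations of order $\log g$ always leave a constant loss in individual fairness. Below an explicit logarithmic level they give no constant improvement on $1-1/e$. The function $\Psi$ identifies where improvement begins on general instances, and it is the optimal ratio on diffuse instances.

We have not proved that $\rho^*=\Psi$ on general instances beyond the plateau, and we do not know whether $\Psi_1=\Psi$ there. It would also be useful to have an explicit description of the boundary of the plateau. Finally, our hard instances use quotas that depend on the platform and the group. The threshold for a single common quota remains open.
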